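# Bits Are as Good as Eigenvectors: Binary Graph Encodings for Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph DNA turns a side graph into a 0/1 matrix whose rows can serve as node features. We ask how much is lost by requiring graph features to be bits. We score a feature matrix by how well its columns approximate every signal that the Laplacian regularizer considers smooth. The best $k$ real features are then the first $k$ Laplacian eigenvectors. We prove that on every connected weighted graph, $(1+\delta)k$ bits per node come within a factor $O(\delta^{-3/2})$ of this optimum, and $O_\varepsilon(k)$ bits come within a factor $1+\varepsilon$. Neither factor depends on $k$ or on the graph. Cluster indicators cannot achieve this, as they can lose a factor $\Omega(\log k)$. More generally, $O(k)$ bits achieve a constant factor on all graphs if and only if each node may set $k^{\Omega(1)}$ of them.

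## 1 Introduction

Many recommender systems have a graph on their users and exploit it by asking the user embeddings to be smooth with respect to its Laplacian [2]. Graph DNA [1] summarizes such a graph in a matrix $B\in\{0,1\}^{n\times c}$, obtained by propagating Bloom filters, with a saturation parameter that limits how full a row becomes. The matrix is then used either as side features or as the adjacency matrix of $c$ pseudo-nodes. The analysis in [1] concerns the inner product of two rows. A model with a linear input layer, however, sees the span of the columns.

In this paper, we ask whether the span of a few 0/1 columns can represent all smooth embeddings as well as the best real features do. We show that it can, with a constant number of bits per real feature. We also determine how much saturation a constant-factor guarantee requires. These are existence results about the best binary code of a graph. They do not assert that random Bloom filters attain the bounds.

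**Related Work.** Spectral hashing [3] thresholds eigenvectors, and random hyperplanes [4] turn vectors into bits. Both aim to preserve similarity between pairs. Kwok et al. [5, Lemma 3.1] approximate a given nonnegative signal by a function with $O(k)$ steps, with squared error $O(1/\lambda_k)$ times its energy. Their steps depend on the signal, whereas a code must serve all signals at once.

The closest general result we know for a single code is that of Oveis Gharan and Trevisan [6]. They partition a graph into at most $k$ parts of inner conductance $\Omega(\lambda_{k+1}/k^2)$, which gives Poincaré constants of order $k^4/\lambda_{k+1}^2$ on the parts. Higher-order Cheeger inequalities [7, 8], recent cluster decompositions [9] and coarsening [10] also work with disjoint sets. Our error bound is $O(1/\lambda_{k+1})$, which by Theorem 3 is unattainable in general with $O(k)$ disjoint sets.

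The proof borrows several ideas. Decomposing a graph into pieces with few small eigenvalues is due to Arora, Barak and Steurer [11], whose bounds depend on $n$. Barak et al. [12] connected small-set expansion to hypercontractivity. We choose our pieces in the manner of [6] and of Komlós and Szemerédi [13], after smoothing a weight by Rubio de Francia's iteration [14]. We also use Nash's inequality and Moser's iteration [15], the tensor-power argument behind Welch's bound [16], the barrier method [17, 18], and the theorem of Marcus, Spielman and Srivastava [19].

## 2 Methodology

Let $G$ be a connected weighted graph on a set $V$ of $n$ nodes with masses $\mu_v>0$, for example unit masses or degrees. For a scalar or vector-valued function $f$, write
$$\|f\|^2=\sum_v\mu_v|f_v|^2,\qquad \mathcal E_G(f)=\sum_{\{u,v\}}G_{uv}|f_u-f_v|^2=\langle f,Lf\rangle .$$
The operator $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and orthonormal eigenvectors $\varphi_1,\varphi_2,\dots$. Throughout, $k<n$ counts eigenvectors, and $C$ is a universal constant that may change from line to line.

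### 2.1 Error of an Encoding

For $B\in\mathbb R^{n\times c}$, let $\operatorname{err}(B)$ be the least $\beta\in[0,\infty]$ such that
$$\operatorname{dist}(f,\operatorname{col}B)^2\le\beta\,\mathcal E_G(f)\quad\text{for all }f:V\to\mathbb R. \tag{1}$$
Three properties explain the problem.

1. **Embeddings.** Applying (1) to each column shows that every $U\in\mathbb R^{n\times r}$ is within squared distance $\operatorname{err}(B)\,\mathcal E_G(U)$ of some $BZ$.
2. **Eigenvectors are optimal.** If $B$ has $k$ columns, some nonzero $f\in\operatorname{span}(\varphi_1,\dots,\varphi_{k+1})$ is orthogonal to all of them. Hence $\operatorname{err}(B)\ge1/\lambda_{k+1}$, with equality for the first $k$ eigenvectors. We therefore define $\operatorname{loss}_k(B)=\lambda_{k+1}\operatorname{err}(B)$.
3. **Fixed precision is not enough.** Constant loss requires reproducing $\varphi_i$ with error $O(\sqrt{\lambda_i/\lambda_{k+1}})$, which can be arbitrarily small.

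### 2.2 Binary Encoding via Cores and Half-Spaces

We first find disjoint *cores* whose own low eigenfunctions are few and spread out, and then quantize those eigenfunctions.

> **Algorithm 1: Binary encoding (outline)**
> 1. Extract at most $k$ disjoint cores, and give each one a bit.
> 2. In each core, add bits given by half-spaces in its spectral embedding.
> 3. Let every node copy the row of a suitable core node, except for a few nodes that receive private bits.

**Theorem 1.** *For all integers $1\le\theta\le k<n$ and all $\delta\in(0,1]$, there is a 0/1 matrix $B$ with at most $(1+\delta)k$ columns and at most $\theta$ ones per row such that*
$$\operatorname{loss}_k(B)\le C\,\delta^{-3/2}\left(\frac{\ln 2k}{\ln 2\theta}\right)^2 .$$
*In particular, $2k$ bits give $\operatorname{err}(B)\le C/\lambda_{k+1}$.*

We derive this from the more detailed Theorem 4 in the Appendix. The key step is Lemma 3. Products of low eigenfunctions of a core still have low energy, so they lie largely in the span of $\varphi_1,\dots,\varphi_k$. Expansion inside the core keeps these products from being strongly correlated. Together, these facts bound both the number of low eigenfunctions and their concentration, with no reference to $n$.

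The constant can be brought arbitrarily close to one by letting each node concatenate rows sampled from its deep neighborhood.

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for every $G$, $\mu$ and $k<n$, some 0/1 matrix with at most $C_\varepsilon k$ columns has $\operatorname{loss}_k(B)\le1+\varepsilon$.*

**Theorem 3.** *For all integers $k\ge2$ and $\theta\ge1$, there is a hypercube with unit weights and masses on which every 0/1 matrix with at most $k^2$ columns and at most $\theta$ ones per row has*
$$\operatorname{loss}_k(B)\ge\frac{\ln k}{4\ln 28\theta}.$$

**Remark 1.** The parameter $\theta$ plays the role of the saturation level in [1]. By Theorems 1 and 3, codes of length $O(k)$ have bounded loss on all graphs exactly when $\theta=k^{\Omega(1)}$.

**Remark 2.** Theorem 2 fails at $\varepsilon=0$. Loss at most one can require $\log_2n$ bits already for $k=2$ (Section 5.3).

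## 3 Collaborative Filtering with Binary Codes

### 3.1 Side Features at Every Depth

Take $\mu$ to be the degrees. The regularizer of the $d$-step lazy random walk is $\mathcal R_d(f)=\langle f,g_d(L)f\rangle$, where $g_d(\lambda)=1-(1-\lambda/2)^d$. For this regularizer, the best $k$ real features have error $1/g_d(\lambda_{k+1})$. One code is near-optimal at all depths simultaneously.

**Corollary 1.** *There is a 0/1 matrix $B$ with at most $2k$ columns such that, for every integer $d\ge1$ and every embedding matrix $U$,*
$$\min_Z\|U-BZ\|^2\le C\,\mathcal R_d(U)/g_d(\lambda_{k+1}).$$

*Proof.* Split each column $f$ of $U$ after the $k$th eigenvector. Approximate the low part using Theorem 1 and the high part by zero. The squared error is at most $C\langle f,\min(L/\lambda_{k+1},1)f\rangle$. Since $g_d$ is concave and increasing on $[0,2]$ with $g_d(0)=0$, we have $\min(\lambda/\lambda_{k+1},1)\le g_d(\lambda)/g_d(\lambda_{k+1})$. ∎

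### 3.2 Pseudo-Nodes

If the columns of $B$ are used as pseudo-nodes, minimizing over their embeddings leaves the penalty
$$Q_B(f)=\min_a\sum_{v,i}B_{vi}(f_v-a_i)^2.$$
For unit masses and one-hot rows, this is the left side of (1). Dense rows, however, do not remove the logarithm here. Section 5.3 gives a graph on which every nonnegative $B$ with unit row sums and at most $k^2$ columns has $Q_B(f)\ge\Omega(\log k)\,\mathcal E_G(f)/\lambda_{k+1}$ for some nonconstant $f$. Thus the two uses of $B$ proposed in [1] differ in their worst-case guarantees.

## 4 Conclusion

For approximating smooth signals on a graph, a constant number of bits can replace each eigenvector, provided that rows may hold polynomially many ones. For smaller saturation, our upper and lower bounds differ by a square. We also leave open whether exactly $k$ bits give constant loss, and whether such codes can be computed at a cost comparable to Bloom filter propagation.

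## 5 Appendix

### 5.1 Theory for Binary Codes

For $k=1$ the all-ones column has loss one, so assume $k\ge2$. Scale $G$ so that $\lambda_{k+1}=1$. Let $\Pi$ be the orthogonal projection onto $W=\operatorname{span}(\varphi_1,\dots,\varphi_k)$.

The matrix $P=(I+L)^{-1}=\int_0^\infty e^{-t}e^{-tL}dt$ is stochastic, and the weights $w_{uv}=\mu_uP_{uv}$ are symmetric. We work with their energy
$$\mathcal E(f)=\sum_{\{u,v\}}w_{uv}|f_u-f_v|^2=\langle f,(I-P)f\rangle.$$
Its eigenvalues are $\lambda_i/(1+\lambda_i)$, so
$$\tfrac12\|f-\Pi f\|^2\le\mathcal E(f)\le\min\{\|f\|^2,\mathcal E_G(f)\}. \tag{2}$$

Write $\mathcal E_S$ for the sum over pairs inside $S$. For $g:S\to\mathbb R$ with level sets $T_y=\{g^2>y\}$, we have $\int_0^\infty\mu(T_y)\,dy=\|g\|^2$. Cauchy–Schwarz gives the usual sweep inequality
$$\int_0^\infty w(T_y,S\setminus T_y)\,dy=\sum_{\{u,v\}\subseteq S}w_{uv}|g_u^2-g_v^2|\le\sqrt{2\mathcal E_S(g)}\,\|g\|. \tag{3}$$

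**Theorem 4.** *There are between $1$ and $k$ disjoint nonempty sets, called cores, whose union $V_0$ satisfies*
$$\|g\|^2\le C\big(\mathcal E(g)+\|g1_{V_0}\|^2\big)\quad\text{for all }g. \tag{4}$$
*Let $\Lambda$ exceed a universal constant, and put $z=\ln(2k)/\sqrt\Lambda$. One can choose at most $Cz^2e^{Cz}$ subsets of each core, and at most $Ck/\Lambda^2$ in total, with the following property. If $\hat f$ is the projection of $f$ onto the span of the indicators of the cores and the chosen subsets, then*
$$\|(f-\hat f)1_{V_0}\|^2\le2\Lambda\,\mathcal E(f)\quad\text{for all }f. \tag{5}$$

Theorem 4 is proved in Section 5.1.4. To deduce Theorem 1, we first let nodes choose rows at random and then fix their choices.

**Lemma 1.** *Let $E\subseteq W$ be a subspace containing the constants, let $b_v\in\{0,1\}^c$ be random rows, and let $a:E\to\mathbb R^c$ be linear. Suppose that, for some $\beta>0$,*
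$$\sum_v\mu_v\,\mathbb E\big(f_v-\langle b_v,a(f)\rangle\big)^2\le\beta\,\mathcal E(f)\quad\text{on }E.$$
*For $\delta\in(0,1]$, there is a 0/1 matrix $B$ with at most $c+\delta k/2$ columns such that $\operatorname{dist}(f,\operatorname{col}B)^2\le6\beta\delta^{-1}\mathcal E(f)$ on $E$. Each row either is a possible value of $b_v$ padded with zeros, or has a single one.*

*Proof.* We use [19, Theorem 1.4]: if independent, finitely supported random vectors satisfy $\sum\mathbb E e_ve_v^\top=I$ and $\mathbb E|e_v|^2\le\tau$, then $\|\sum e_ve_v^\top\|\le(1+\sqrt\tau)^2$ with positive probability. Padding with short deterministic vectors allows "$\preceq I$" in place of "$=I$".

Take the rows to be independent. The functional $f\mapsto\sqrt{\mu_v}(f_v-\langle b_v,a(f)\rangle)$ vanishes on constants almost surely. Represent it by a vector $e_v$ in $E$ modulo constants, with inner product $\beta\mathcal E$. Then $\sum\mathbb Ee_ve_v^\top\preceq I$ in dimension less than $k$, so at most $\delta k/2$ nodes have $\mathbb E|e_v|^2>2/\delta$. Give each of these nodes a private column and no other ones, which fits it exactly. Apply the cited theorem to the remaining nodes, noting that $(1+\sqrt{2/\delta})^2\le6/\delta$. ∎

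*Proof of Theorem 1.* Apply Theorem 4 with $\Lambda=C_1\delta^{-1/2}(\ln2k/\ln2\theta)^2$, so that $z\le\ln(2\theta)/\sqrt{C_1}$. For a large universal $C_1$, there are at most $\delta k/2$ chosen subsets in total, and fewer than $\theta$ in each core. Together with the core indicators, they give the nodes of $V_0$ rows of length at most $k+\delta k/2$ with at most $\theta$ ones.

We claim that there is a random map $\pi:V\to V_0$ with
$$\sum_v\mu_v\,\mathbb E(f_v-\hat f_{\pi(v)})^2\le C\Lambda\,\mathcal E(f)\quad\text{on }W. \tag{6}$$
Constants are reproduced exactly. Let $f^1,\dots,f^{k-1}$ be an $\mathcal E$-orthonormal basis of their complement in $W$. By the minimax theorem, it suffices to treat each positive semidefinite matrix $Y$ of trace one separately. That is, for $F=Y^{1/2}(f^1,\dots,f^{k-1})^\top$, we need a map $\pi$ with $\sum_v\mu_v|F_v-\hat F_{\pi(v)}|^2\le C\Lambda$.

Let $\pi(v)$ attain $g_v=\min_{u\in V_0}|F_v-\hat F_u|$. Distance to a set is 1-Lipschitz, so $\mathcal E(g)\le\mathcal E(F)=1$. By (5), $\|g1_{V_0}\|^2\le2\Lambda$. Now (4) gives $\|g\|^2\le C\Lambda$, which proves (6).

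Let $b_v$ be the row of $\pi(v)$ and apply Lemma 1. This approximates $\Pi f$ with squared error at most $C\Lambda\delta^{-1}\mathcal E(f)$. Inequality (2) bounds $f-\Pi f$ and replaces $\mathcal E$ by $\mathcal E_G$. ∎

#### 5.1.1 Construction of the Cores

Put $\kappa_v=\sum_{i\le k}\varphi_i(v)^2>0$, so that $\sum_v\mu_v\kappa_v=k$.

**Lemma 2.** *There are between $1$ and $k$ disjoint nonempty cores satisfying (4). Each core $S$ has a size parameter $s\ge2$, these parameters sum to at most $Ck$, and the following hold.*

*(a) $\sum_{v\in S}\mu_v\kappa_v\le s$.*

*(b) Every $T\subseteq S$ satisfies $w(T,V\setminus S)\le w(T,S\setminus T)+\mu(T)/8$.*

*(c) If $T\subseteq S$, $\mu(T)\le\mu(S)/2$ and $x=\max\{1,s\mu(T)/\mu(S)\}$, then*
$$w(T,S\setminus T)\ge\frac{\mu(T)}C\left(x^{-1/8}+\frac{\ln(s/x)}{\ln2k}\right).$$

*Proof.* Let $h(T)=w(T,V\setminus T)/\mu(T)$ and $\eta=48^{-2}$. Define $\rho=\sum_{i\ge0}(1+\eta)^{-i}P^i\kappa$. Then
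$$\rho\ge\kappa,\qquad P\rho\le(1+\eta)\rho,\qquad \sum_v\mu_v\rho_v=(1+1/\eta)k. \tag{7}$$
While the nodes outside the existing cores contain a nonempty set $A$ with $h(A)\le\eta$, we extract a new core from $A$ in two steps.

*Making $\rho$ nearly constant.* Summing over ordered pairs in $A$, we have $\sum w_{uv}\rho_v/\rho_u\le(1+\eta)\mu(A)$ and $\sum w_{uv}\ge(1-\eta)\mu(A)$. Subtracting and using $y+1/y-2\ge\ln^2y$ gives
$$\sum_{\{u,v\}\subseteq A}w_{uv}\ln^2(\rho_u/\rho_v)\le2\eta\,\mu(A).$$
Partition $A$ by the value of $\ln\rho$, using a randomly shifted grid of unit intervals. The pairs inside $A$ have total weight at most $\mu(A)/2$. By Cauchy–Schwarz, the expected weight of separated pairs is at most $\sqrt\eta\,\mu(A)$. Hence some part $A'$ has $h(A')\le\eta+2\sqrt\eta\le1/16$.

For $T\subseteq A'$, define $s(T)=4\mu(T)\max_{A'}\rho$. Then
$$4\sum_{v\in T}\mu_v\kappa_v\le s(T)\le4e\sum_{v\in T}\mu_v\rho_v. \tag{8}$$

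*Choosing the core.* Let $s_*=4e(1+1/\eta)k$. With $\bar x=\max(x,1)$, define
$$\Gamma(x)=\frac1{32}\left(1-\bar x^{-1/8}+\frac{\ln\bar x}{\ln s_*}\right).$$
This function is nondecreasing and takes values in $[0,1/16]$ on $[0,s_*]$. Let $S$ minimize $h(S)+\Gamma(s(S))$ over nonempty subsets of $A'$, and put $s=s(S)$. Comparison with $A'$ gives $h(S)\le1/8$.

Property (a) and the bound on the sum of the parameters follow from (7) and (8). Since $\|\Pi1_S\|^2\le\mu(S)\sum_S\mu_v\kappa_v$, inequality (2) gives $\sum_S\mu_v\kappa_v\ge3/4$. Thus $s\ge3$.

For $\emptyset\ne T\subsetneq S$, minimality gives $h(S\setminus T)\ge h(S)$ and $h(T)\ge h(S)+\Gamma(s)-\Gamma(s(T))$. These say, respectively,
$$w(T,V\setminus S)-w(T,S\setminus T)\le h(S)\mu(T),$$
$$w(T,V\setminus S)+w(T,S\setminus T)\ge\big(h(S)+\Gamma(s)-\Gamma(s(T))\big)\mu(T).$$
The first, which also holds for $T=S$, gives (b). Subtracting it from the second gives (c), because $x\le s/2$ there.

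*After termination.* At least one core is found, since $h(V)=0$. A linear combination $f$ of core indicators has $\mathcal E(f)\le2\max_S h(S)\|f\|^2\le\|f\|^2/4$. By (2), $\Pi$ is injective on such combinations, so there are at most $k$ cores.

Every nonempty subset of $V\setminus V_0$ has $h>\eta$. Applying (3) on $V$ to $g'=g1_{V\setminus V_0}$ gives $\|g'\|^2\le2\eta^{-2}\mathcal E(g')$. Finally, $\mathcal E(g')\le2\mathcal E(g)+2\|g1_{V_0}\|^2$ by (2). This proves (4). ∎

#### 5.1.2 Eigenfunctions of a Core

Fix a core $S$ with parameter $s$. Let $\mathbb E_S$ and $\|\cdot\|_q$ refer to the probability measure $\mu/\mu(S)$ on $S$. Write $\mathcal D(f)=\mathcal E_S(f)/\mu(S)=\mathbb E_S\langle f,\Delta f\rangle$. Let $0=\nu_0\le\nu_1\le\cdots$ be the eigenvalues of the self-adjoint operator $\Delta$, with orthonormal eigenfunctions $\xi_j$. Lemma 2(c) and Cheeger's inequality give
$$\sqrt{\nu_1}\ge\frac1C\left(s^{-1/8}+\frac1{\ln2k}\right). \tag{9}$$

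**Lemma 3.** *For $\nu$ below a universal constant, the vector-valued function $\phi_\nu=(\xi_j:0<\nu_j\le\nu)$ satisfies*
$$\|\phi_\nu\|_4^2\le C\min\{s\nu^2,\ (2k)^{C\sqrt\nu}\}.$$

*Proof.* We may assume $\nu\ge\nu_1$. Write $\phi=\phi_\nu$.

*Step 1: a Nash inequality.* We claim that there is a universal $\alpha_0\in(0,1/200]$ such that, if $g\ge0$ and $\mathcal D(g)\le\alpha\|g\|_2^2$ with $\alpha\le\alpha_0$, then
$$\|g\|_2^2\le A(\alpha)\|g\|_1^2,\qquad A(\alpha)=8+C\min\{s\alpha^4,(2k)^{C\sqrt\alpha}\}. \tag{10}$$
Suppose $a=\|g\|_2^2/\|g\|_1^2>8$, and let $g'=(g-y)_+$ with $y=\|g\|_2^2/(4\|g\|_1)$. Since $g'^2\ge g^2-2yg$, we have $\|g'\|_2^2\ge\|g\|_2^2/2$. The support of $g'$ has probability at most $4/a$.

By (3), some nonempty level set $T$ of $g'$ has $w(T,S\setminus T)\le2\sqrt\alpha\,\mu(T)$. Lemma 2(c) then gives $1/x\le C\alpha^4$ and $s/x\le(2k)^{C\sqrt\alpha}$. For small $\alpha_0$ the first bound forces $x>1$, and hence $x\le4s/a$. This proves (10).

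*Step 2: tensor powers.* For vectors $a,b$ and integers $t\ge1$,
$$|a^{\otimes t}-b^{\otimes t}|^2\le t\,\big\langle a-b,\ |a|^{2t-2}a-|b|^{2t-2}b\big\rangle.$$
Indeed, put $x=|a|$, $y=|b|$ and $\langle a,b\rangle=xy\omega$. The left side is $(x^t-y^t)^2+2x^ty^t(1-\omega^t)$. The inner product on the right is
$$(x-y)(x^{2t-1}-y^{2t-1})+xy(x^{2t-2}+y^{2t-2})(1-\omega).$$
The first terms compare by Cauchy–Schwarz applied to $\int_y^xtu^{t-1}du$. The second terms compare by AM–GM and $1-\omega^t\le t(1-\omega)$. Summing over pairs gives, for every vector-valued $F$,
$$\mathcal D(F^{\otimes t})\le t\,\mathbb E_S\big[|F|^{2t-2}\langle F,\Delta F\rangle\big]. \tag{11}$$

*Step 3: hypercontractivity.* Let $H_q$ be the maximum of $\|f\|_q$ over $f$ in the span of the coordinates of $\phi$ with $\|f\|_2=1$. Let $f$ attain $H_{2q}$, for an integer $q\ge2$. By Lagrange multipliers, the projection of $f^{2q-1}$ onto the span is $\|f\|_{2q}^{2q}f$. Since $\Delta f$ lies in the span,
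$$\mathbb E_S[f^{2q-1}\Delta f]=\|f\|_{2q}^{2q}\,\mathcal D(f)\le\nu\|f\|_{2q}^{2q}.$$
By (11), $g=|f|^q$ satisfies $\mathcal D(g)\le q\nu\|g\|_2^2$. If $q\nu\le\alpha_0$, then (10) yields
$$H_{2q}^2\le A(q\nu)^{1/q}H_q^2,\qquad\text{where }H_2=1. \tag{12}$$

*Step 4: comparison with $W$.* Suppose $t\nu\le\alpha_0$, and extend $\Phi=\phi^{\otimes t}$ by zero outside $S$. Pointwise, $\langle\phi,\Delta\phi\rangle\le\nu|\phi|^2$, so (11) gives $\mathcal E_S(\Phi)\le t\nu\|\Phi\|^2$. To bound the pairs leaving $S$, integrate Lemma 2(b) over the level sets of $|\Phi|^2$ and use (3). We obtain
$$\mathcal E(\Phi)\le\big(t\nu+\sqrt{2t\nu}+\tfrac18\big)\|\Phi\|^2\le\tfrac14\|\Phi\|^2.$$
Hence $\|\Pi\Phi\|^2\ge\|\Phi\|^2/2$ by (2).

The kernel $\Pi(u,v)=\sum_{i\le k}\varphi_i(u)\varphi_i(v)$ satisfies
$$\sum_{u\in S,\,v\in V}\mu_u\mu_v\Pi(u,v)^2=\sum_{u\in S}\mu_u\kappa_u\le s.$$
Also, $\|\langle\phi(u),\phi(\cdot)\rangle\|_{2t}\le H_{2t}|\phi(u)|$ for each $u$. By Cauchy–Schwarz,
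$$\tfrac12\mu(S)\|\phi\|_{2t}^{2t}\le\sum_{u,v\in S}\mu_u\mu_v\Pi(u,v)\langle\phi(u),\phi(v)\rangle^t\le\sqrt s\,\mu(S)H_{2t}^t\|\phi\|_{2t}^t.$$
Combining this with (12), for $t\ge2$ a power of two,
$$\|\phi\|_4^2\le\|\phi\|_{2t}^2\le(4s)^{1/t}\prod_{q=2,4,8,\dots,t}A(q\nu)^{1/q}.$$

Assume $\nu\le\alpha_0/2$. Taking $t=2$ gives the first bound of the lemma, because (9) implies $s\nu^4\ge1/C$ and so $A(2\nu)\le Cs\nu^4$. For the second bound, take the largest power of two $t$ with $t\nu\le\alpha_0$. Then $1/t\le2\nu/\alpha_0$ and $s\le Ck$, while $\sum1/q$ and $\sum q^{-1/2}$ converge over powers of two. ∎

#### 5.1.3 Half-Space Bits

**Lemma 4.** *Let $S$ be a finite probability space, $\psi:S\to\mathbb R^m$ and $\Lambda>0$. There are at most $20\|\psi\|_4^2/\Lambda$ subsets of $S$ such that every function $\langle a,\psi\rangle$, $a\in\mathbb R^m$, is within squared $L^2$ distance $\Lambda|a|^2$ of the span of their indicators.*

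*Proof.* Assume $b=\|\psi\|_4>0$. Let $\gamma$ be a standard Gaussian vector and let $T_{\gamma,y}=\{v:\langle\gamma,\psi_v\rangle>y\}$. Then
$$\psi=2\,\mathbb E_\gamma\Big[\gamma\int_0^\infty1_{T_{\gamma,y}}\,dy\Big].$$
Use Bessel's inequality in $\gamma$, followed by Cauchy–Schwarz with $\int_0^\infty(b+y^2/b)^{-1}dy=\pi/2$. For every $g\in L^2(S)$, this gives
$$|\mathbb E_S[g\psi]|^2\le2\pi\,\mathbb E_\gamma\int_0^\infty(b+y^2/b)\langle g,1_{T_{\gamma,y}}\rangle^2dy=:\langle g,Kg\rangle.$$
Here $K=\sum_e ee^*$ is a finite sum in which each $e$ is a multiple of an indicator. Its trace is
$$\operatorname{tr}K=\sqrt{2\pi}\Big(b\,\mathbb E_S|\psi|+\frac2{3b}\mathbb E_S|\psi|^3\Big)\le\tau:=5b^2.$$
By duality, it suffices to choose indicators such that $\langle g,Kg\rangle\le\Lambda\|g\|_2^2$ on their orthogonal complement. If $\tau\le\Lambda$, none are needed.

Otherwise, start from $N=I$ and maintain $N\succ0$ and $\operatorname{tr}(KN^{-1})\le\tau$ through the following step. Put $N'=N-K/(3\tau)$, which is positive definite. Each eigenvalue $y_i$ of $KN^{-1}$ becomes $y_i'=y_i/(1-y_i/(3\tau))\le3y_i/2$. The trace therefore rises by at most $\sum y_i'^2/(3\tau)$.

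By Sherman–Morrison, adding $\alpha ee^*$ to $N'$ lowers the trace by an amount that tends, as $\alpha\to\infty$, to
$$\frac{\langle e,N'^{-1}KN'^{-1}e\rangle}{\langle e,N'^{-1}e\rangle}.$$
Over all $e$, the numerators sum to $\sum y_i'^2$ and the denominators sum to at most $3\tau/2$. So some $e$ and some finite $\alpha$ undo the rise.

After $r=\lceil3\tau/\Lambda\rceil\le4\tau/\Lambda$ steps, positivity of $N$ shows that $\langle g,Kg\rangle\le(3\tau/r)\|g\|_2^2$ whenever $g$ is orthogonal to the chosen vectors. ∎

#### 5.1.4 Proof of Theorem 4

Take the cores of Lemma 2. On a core $S$, let $\psi=(\nu_j^{-1/2}\xi_j:0<\nu_j\le1/\Lambda)$. Pointwise, $|\psi|^2\le\sum_\nu(2/\nu)|\phi_\nu|^2$, where $\nu$ ranges over the numbers $2^{-i}/\Lambda\ge\nu_1$ with $i\ge0$. Lemma 3 and (9) give
$$\|\psi\|_4^2\le C\min\big\{s/\Lambda,\ \ln^2(2k)\,(2k)^{C/\sqrt\Lambda}\big\}.$$
Lemma 4 thus selects at most $C\min\{s/\Lambda^2,z^2e^{Cz}\}$ subsets of $S$. Since the parameters $s$ sum to at most $Ck$, both counting claims follow.

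Any $f$ on $S$ can be written as a constant plus $\langle a,\psi\rangle+f'$, where $|a|^2+\mathcal D(f')=\mathcal D(f)$ and $\|f'\|_2^2\le\Lambda\mathcal D(f')$. Its squared distance from the span of $1_S$ and the chosen indicators is therefore at most $2\Lambda\mathcal D(f)$. Multiplying by $\mu(S)$ and summing over the disjoint cores proves (5). ∎

### 5.2 Proof of Theorem 2

Keep the notation of Section 5.1, and let $\varepsilon<1/4$. Let $E\subseteq E'\subseteq W$ be spanned by the eigenvectors with $\lambda_i\le1-2\varepsilon$ and $\lambda_i\le1-\varepsilon$, respectively. Let $\Pi'$ project onto $E'$.

*Step 1: a code correlated with all of $E'$.* Define the bands $R_j=\{v:j\le\ln\rho_v<j+1\}$ and the seminorm
$$\mathcal N(f)^2=\sum_j\|\Pi(f1_{R_j})\|^2\le\|f\|^2.$$
Group the bands into blocks $I$ of $J=\lceil48/\varepsilon\rceil$ consecutive indices, with a uniformly random shift. Then $\sum_I\mathcal E(f1_I)-\mathcal E(f)$ is the sum of $2w_{uv}f_uf_v$ over separated pairs.

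A pair with $y=\rho_v/\rho_u$ is separated with probability at most $(1+|\ln y|)/J$. Moreover,
$$2|f_uf_v|\le f_u^2\sqrt y+f_v^2/\sqrt y,\qquad\sqrt y\,(1+|\ln y|)\le2(1+y).$$
Since $P\rho\le2\rho$, the expected increase in energy is at most $6\|f\|^2/J$.

For $f\in E'$ we have $\mathcal E(f)\le(\frac12-\frac\varepsilon4)\|f\|^2$, so some shift gives $\sum_I\mathcal E(f1_I)\le(\frac12-\frac\varepsilon8)\|f\|^2$. By (2),
$$J\,\mathcal N(f)^2\ge\sum_I\|\Pi(f1_I)\|^2\ge\tfrac\varepsilon4\|f\|^2.$$
With $\tau=\varepsilon/(16J)$, this says that $\mathcal N(f)\ge2\sqrt\tau\|f\|$ on $E'$.

Apply Lemma 4 on each nonempty band, with $\psi=(\varphi_1,\dots,\varphi_k)$ and $\Lambda=\tau/\mu(R_j)$. There $|\psi|^2=\kappa\le e^{j+1}$, so by (7) we use at most $Ck/\tau$ sets in total. Let $\Pi_1$ project onto the span of their indicators. If $\Pi_1g=0$, then $\|\Pi(g1_{R_j})\|^2\le\tau\|g1_{R_j}\|^2$ for every $j$. Hence $\mathcal N(f)\le\|\Pi_1f\|+\sqrt\tau\|f\|$ for all $f$. It follows that $M=\Pi'\Pi_1|_{E'}$ satisfies $M\succeq\tau I$.

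*Step 2: moving the error to high frequencies.* Let $\Pi_0$ project onto the code of Theorem 1 with $\theta=k$ and $\delta=1$. For $f\in E$, set
$$x(f)=\Pi_0f+\Pi_1M^{-1}\Pi'(f-\Pi_0f).$$
This is linear in $f$ and lies in the span of the two codes combined. Since $\mathcal E_G\le2\mathcal E$ on $W$, it satisfies
$$x(f)-f\perp E',\qquad\|x(f)-f\|^2+\mathcal E(x(f))\le C_\varepsilon\,\mathcal E(f).$$

*Step 3: filtering.* The intervals $I_0=[0,\frac1{2-\varepsilon}]$ and $I_1=[\frac1{2-2\varepsilon},1]$ are disjoint. Given $\zeta>0$, Weierstrass's theorem provides a polynomial $r(p)$ within $\zeta$ of $1/(1-p)$ on $I_0$ and within $\zeta$ of zero on $I_1$. Put
$$q(p)=1-(1-p)r(p)=\sum_{i=0}^Dq_ip^i.$$
Then $|q|\le\zeta$ on $I_0$ and $|1-q(p)|\le\zeta(1-p)$ on $I_1$. With respect to $P$, the function $x(f)-f$ has spectrum in $I_0$, and $f$ has spectrum in $I_1$. Thus, for $\zeta$ small in terms of $\varepsilon$ alone,
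$$\|q(P)x(f)-f\|^2\le\tfrac\varepsilon{12}\mathcal E(f).$$

*Step 4: sampling neighborhoods.* For each $i\le D$, let node $v$ draw $m$ independent nodes from $P^i(v,\cdot)$. Let $b_v$ concatenate the rows of all these nodes in the combined code. Averaging $x(f)$ over the $i$th group and summing with coefficients $q_i$ is a linear decoding of $b_v$ whose mean is $(q(P)x(f))_v$. Its variance, summed with weights $\mu_v$, is at most
$$\frac2m\sum_iq_i^2\langle x(f),(I-P^i)x(f)\rangle\le\frac2m\sum_i i\,q_i^2\,\mathcal E(x(f)).$$
For $m$ large in terms of $\varepsilon$ alone, this is at most $\frac\varepsilon{12}\mathcal E(f)$.

Lemma 1, with $\beta=\varepsilon/6$ and $\delta=1$, now gives a code of length at most $C_\varepsilon k$ with squared error at most $\varepsilon\mathcal E_G(f)$ on $E$. On $E^\perp$ we have $\|f\|^2\le\mathcal E_G(f)/(1-2\varepsilon)$. By Cauchy–Schwarz, the loss is at most $\varepsilon+1/(1-2\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

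### 5.3 Lower Bounds

*Proof of Theorem 3.* Take the cube $\{\pm1\}^D$ with $D=\lceil12\theta\ln k\rceil\le14\theta\ln k$. Let $X$ be a uniform node. Let $I$ be any label, possibly randomized, taking at most $k^{3\theta}$ values, and put $m_i=\mathbb E[X\mid I=i]$. By Jensen's inequality and $\cosh t\le e^{t^2/2}$,
$$\mathbb E|m_I|^2=2\,\mathbb E\big[\langle X,m_I\rangle-\tfrac12|m_I|^2\big]\le2\ln\sum_i\mathbb E\,e^{\langle X,m_i\rangle-|m_i|^2/2}\le6\theta\ln k\le D/2.$$
Some coordinate therefore has $\mathbb E\operatorname{Var}(X_j\mid I)\ge1/2$, while $\mathcal E_G(X_j)=2n$.

The matrix $B$ has at most $(k^2+1)^\theta\le k^{3\theta}$ distinct rows, and every function in its column span depends only on the row. Taking $I$ to be the row gives $\operatorname{err}(B)\ge1/4$.

The eigenvalue $2i$ has multiplicity $\binom Di$. Write $\lambda_{k+1}=2\ell$ and $y=\ln k/(2D)\ge1/(28\theta)$. Then
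$$k\le\sum_{i\le\ell}\binom Di\le y^{-\ell}e^{yD}=y^{-\ell}\sqrt k.$$
Hence $\lambda_{k+1}\ge\ln k/\ln28\theta$. ∎

*The claim in Section 3.2.* Use the cube above with $\theta=1$, and draw the label according to $\Pr(I=i\mid X=v)=B_{vi}$. Then some coordinate satisfies
$$Q_B(X_j)=n\,\mathbb E\operatorname{Var}(X_j\mid I)\ge\mathcal E_G(X_j)/4,$$
while $\lambda_{k+1}\ge\ln k/\ln28$. ∎

*The claim in Remark 2.* Let $n\ge3$ and $\mu_v=1/n$. Choose $\xi:V\to[-1,1]$ with mean zero and $n$ distinct values, and set $G_{uv}=(1+\xi_u\xi_v/2)/n^2$. Then $\xi$ is an eigenvector with eigenvalue $\lambda_2=1-\|\xi\|^2/2$, and $\lambda_3=\dots=\lambda_n=1$.

Suppose $\operatorname{err}(B)\le1$, so that $\operatorname{col}B$ contains the constants. Let $g$ be the component of $\xi$ orthogonal to $\operatorname{col}B$. If $g\ne0$, then $\langle g,\xi\rangle\neq0$, so the mean-zero solution of $Lf=g$ has $\mathcal E_G(f)=\langle f,g\rangle>\|g\|^2$. This gives
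$$\operatorname{dist}(f,\operatorname{col}B)^2\ge\frac{\langle f,g\rangle^2}{\|g\|^2}>\mathcal E_G(f),$$
a contradiction. Hence $\xi\in\operatorname{col}B$, all rows of $B$ are distinct, and $c\ge\log_2n$. ∎
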